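# A Counterexample and a Corrected Convergence Theorem for Passive Feedback Control under LQR Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gießler, Jané-Soneira, and Hohmann state that a projected gradient flow converges to the minimizer of the LQR cost over any simple convex polytope of passivating feedback gains. We show that this theorem is false as stated: for a system with two states and two inputs, the flow can miss the optimal cost by an arbitrarily large factor. We then give a short proof of its conclusion when the cost is quasiconvex on the polytope. This condition is necessary if the conclusion is to hold on all subpolytopes as well. It is automatic for systems with one state, or with two states and one input, where we therefore obtain the original theorem without additional hypotheses. For all other state and input dimensions, counterexamples exist. Under the original hypotheses alone, every trajectory starting in the interior converges to a first-order stationary point.

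*Keywords:* Linear quadratic regulator, passivity, gradient flow, quasiconvexity

## 1. Introduction

Passivity makes a controlled system suitable for interconnection, but it says little about transient performance. Gießler et al. (2026) therefore minimize the LQR cost over state-feedback gains that passivate an external port. They select a convex polytope of such gains and run the flow of Jongen and Stein (2003) inside it. Their main result, Theorem 14, asserts that this flow converges to the best gain in the polytope.

That assertion cannot be proved in its stated generality, because it has counterexamples. In this paper, we identify the missing hypothesis, prove the corrected theorem by an elementary argument, and determine the dimensions in which the original statement is true.

### 1.1 Literature Review

The unconstrained LQR cost is gradient dominated on its sublevel sets, so gradient methods find the optimal gain. This was shown by Fazel et al. (2018) in discrete time and by Bu et al. (2020) in continuous time. The former also observe that the cost need not be quasiconvex.

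Talebi and Mesbahi (2022) caution that gradient dominance should not be expected under constraints. Fatkhullin and Polyak (2021) give third-order examples with a nonconvex stability region and, under output feedback, with several local minima. These are the closest precedents for our counterexamples, which have to lie in a full-dimensional polytope of passivating gains.

Gießler and Hohmann (2026) quote Theorem 14 and propose a different flow, for which they report local minimizers on nonconvex passivity regions. They also point out skew-symmetric gain changes that preserve a storage function. Our first counterexample uses such a direction.

Our convergence argument follows Alvarez et al. (2004). They use Bregman distances as Lyapunov functions for gradient flows in Hessian metrics, and they prove convergence to a stationary point for quasiconvex objectives. Identity (14) below is an instance of their equation (24). The passage from quasiconvexity and a nonzero gradient to global optimality goes back to Arrow and Enthoven (1961). For nonconvex definable objectives and separable kernels with closed domain, Chen et al. (2026) prove convergence of bounded mirror flows by a reparametrization. Proposition 10 is a result of the same type.

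### 1.2 Contributions

1. We disprove Theorem 14 of Gießler et al. (2026) by an explicit example. Both convergence to a minimizer and uniqueness of the minimizer can fail (Proposition 3).
2. We prove its conclusion for costs that are quasiconvex on the polytope (Theorem 6). The proof needs no gradient dominance inequality, no constraint qualification, and no external invariance theorem. Without quasiconvexity, the conclusion fails on some box inside the polytope (Proposition 7).
3. We show that the original statement holds for all systems with $n$ states and $m$ inputs if and only if $n=1$ or $(n,m)=(2,1)$ (Theorem 9). In every dimension, its hypotheses imply convergence to a stationary point (Proposition 10).

### 1.3 Notation

Gains $K\in\mathbb R^{m\times n}$ are identified with their vectorizations. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $\operatorname{adj}$ for the adjugate, $\operatorname{int}$ for the interior, and $v^*$ for the conjugate transpose of a vector. Polytopes are convex and compact and have nonempty interior. A *box* is a polytope that is a product of intervals in some orthogonal coordinates.

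A function $f$ with values in $[0,\infty]$ is *quasiconvex* on a convex set if $f(K_1)\le\max\{f(K_0),f(K_2)\}$ whenever $K_0,K_2$ belong to the set and $K_1$ lies on the segment between them.

## 2. Preliminaries

### 2.1 Passivity

We consider

$$\dot x=Ax+B_uu+B_dd,\qquad y=Cx+Dd,\qquad u=-Kx, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $d,y\in\mathbb R^p$, and we set $A_K=A-B_uK$. As in Gießler et al. (2026), the passivity region $\mathcal P$ consists of the gains for which some $P\succ0$ satisfies

$$\begin{bmatrix}A_K^\top P+PA_K&PB_d-C^\top\\ B_d^\top P-C&-D-D^\top\end{bmatrix}\preceq0. \tag{2}$$

For $D=0$, this means $A_K^\top P+PA_K\preceq0$ and $B_d^\top P=C$. The strict passivity region $\mathcal P^+\subseteq\mathcal P$ is obtained by making the last inequality strict if $D=0$, and by making (2) strict if $D\ne0$. The symbol $\mathcal P^{(+)}$ stands for either region.

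### 2.2 Linear Quadratic Regulator

The following assumption is in force throughout.

**Assumption 1.** The weights satisfy $Q\succeq0$ and $R\succ0$, the pair $(A,B_u)$ is stabilizable, and $(A,\sqrt Q)$ is detectable.

Let $\mathcal K$ be the open set of gains for which $A_K$ is Hurwitz. For $K\in\mathcal K$, define $X_K\succeq0$ and $Y_K\succ0$ by

$$A_K^\top X_K+X_KA_K+Q+K^\top RK=0,\qquad A_KY_K+Y_KA_K^\top+I_n=0. \tag{3}$$

The LQR cost and its gradient are given by the standard formulas (see Bu et al., 2020)

$$f(K)=\operatorname{tr}X_K=\operatorname{tr}\big((Q+K^\top RK)Y_K\big),\qquad \nabla f(K)=2(RK-B_u^\top X_K)Y_K. \tag{4}$$

We set $f=\infty$ outside $\mathcal K$. The next lemma is well known, and we include its proof for completeness.

**Lemma 1.** *The cost has the following properties.*

*(i) It is rational on $\mathcal K$, with a denominator that does not vanish there.*

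*(ii) The sets $\{f\le c\}$, $c<\infty$, are compact, and $f:\mathbb R^{m\times n}\to[0,\infty]$ is continuous.*

*(iii) Every zero of $\nabla f$ minimizes $f$ over $\mathcal K$.*

*Proof:* (i) Apply Cramer's rule to (3).

(ii) If $f(K)\le c$, then $\|X_K\|\le c$. Taking the trace of the first equation in (3) gives
$$\lambda_{\min}(R)\|K\|^2\le2c\,(\|A\|+\|B_u\|\|K\|),$$
so $\{f\le c\}$ is bounded. Let $K$ be the limit of gains $K_j$ in this set. Along a subsequence, $X_{K_j}$ tends to some $X\succeq0$ that solves the first equation in (3) at $K$. If $A_Kv=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$, then
$$2\operatorname{Re}(\lambda)\,v^*Xv+v^*Qv+(Kv)^*R(Kv)=0.$$
Thus $Qv=0$, $Kv=0$, and $Av=\lambda v$, contrary to detectability. Hence $K\in\mathcal K$ and $f(K)=\operatorname{tr}X\le c$. Closedness of the sublevel sets gives continuity at points outside $\mathcal K$, and (i) gives it on $\mathcal K$.

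(iii) If $\nabla f(K)=0$, then $RK=B_u^\top X_K$. For $K'\in\mathcal K$, the difference $\Delta=X_{K'}-X_K$ then satisfies
$$A_{K'}^\top\Delta+\Delta A_{K'}+(K'-K)^\top R(K'-K)=0,$$
so $\Delta\succeq0$. ∎

For two states, the cost has a closed form.

**Lemma 2.** *Let $n=2$ and $K\in\mathcal K$. With $\tau=-\operatorname{tr}A_K$, $\delta=\det A_K$, and $N=\operatorname{adj}A_K$,*

$$2\tau\delta\,f(K)=\delta\operatorname{tr}(Q+K^\top RK)+\operatorname{tr}(N^\top QN)+\operatorname{tr}\big((KN)^\top R\,KN\big). \tag{5}$$

*Proof:* We have $\tau,\delta>0$, $A_KN=\delta I_2$, and $A_K+N=-\tau I_2$. Thus $A_K(\delta I_2+NN^\top)=\delta(A_K+N^\top)$, and adding the transpose gives $-2\tau\delta I_2$. Hence $Y_K=(\delta I_2+NN^\top)/(2\tau\delta)$, which we insert into (4). ∎

### 2.3 Projected Gradient Flow

Let $\mathcal P_C=\{K\mid g(K)\ge0\}$ be a polytope, where $g=(g_1,\dots,g_l)$ is affine with Jacobian $J_g$ and no $g_i$ is identically zero. Then $\operatorname{int}(\mathcal P_C)=\{g>0\}$. The linear independence constraint qualification (LICQ) requires the gradients of the active constraints to be linearly independent at each point of $\mathcal P_C$. It holds for a box described by its facets.

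For $\alpha>0$, the flow under study is

$$\dot K=-\alpha\,\Pi(K)\nabla f(K),\qquad K(0)\in\operatorname{int}(\mathcal P_C), \tag{6}$$

where
$$\Pi(K)=I_{mn}-J_g^\top\big(2\operatorname{diag}(g(K))+J_gJ_g^\top\big)^{-1}J_g.$$

On $\operatorname{int}(\mathcal P_C)$, the Sherman–Morrison–Woodbury formula gives

$$\Pi(K)^{-1}=H(K):=I_{mn}+\sum_{i=1}^l\frac{\nabla g_i\nabla g_i^\top}{2g_i(K)}\succ0. \tag{7}$$

In particular, $f$ is nonincreasing along solutions in the interior.

## 3. Problem Formulation

We say that *the flow solves the problem on $\mathcal P_C$* if both of the following hold:

- The cost $f$ has a unique minimizer $\hat K$ over $\mathcal K\cap\mathcal P_C$.
- For every $K(0)\in\operatorname{int}(\mathcal P_C)$, the solution of (6) exists for all $t\ge0$, stays in $\mathcal P_C$, and converges to $\hat K$.

Theorem 14 of Gießler et al. (2026), with its standing hypotheses, then reads as follows.

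**Claim.** *Let Assumption 1 hold, let $(A_K,B_d)$ be controllable and $(A_K,C)$ observable for all admissible gains, and let $\mathcal K\cap\mathcal P^{(+)}\ne\emptyset$. If $\mathcal P_C\subset\mathcal P^{(+)}$ satisfies LICQ, then the flow solves the problem on $\mathcal P_C$.*

The argument given there infers uniqueness of $\hat K$ from gradient dominance of $f$ and convexity of $\mathcal P_C$. It then infers convergence to $\hat K$ from the decrease of $f$. Subsection 3.1 shows that neither inference is valid, which leads to our objective.

**Objective 1.** Determine a condition on the cost, and the dimensions $(n,m)$, under which the Claim holds.

### 3.1 A Counterexample

Consider two integrators with

$$A=0,\qquad B_u=B_d=C=Q=R=I_2,\qquad D=0,\qquad K=\begin{bmatrix}a&v+w\\ v-w&b\end{bmatrix}. \tag{8}$$

For $0<\varepsilon\le\frac1{20}$, let $\mathcal P_C$ be the box

$$\varepsilon^2\le a\le3\varepsilon^2,\qquad1\le b\le3,\qquad|v|\le\varepsilon/2,\qquad-5\varepsilon\le w\le1. \tag{9}$$

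**Proposition 3.** *The data (8), (9) satisfy all hypotheses of the Claim, with $\mathcal P_C\subset\mathcal P^+$. The solution of (6) starting at $(a,b,v,w)=(2\varepsilon^2,2,0,-4\varepsilon)$ satisfies*

$$f(K(t))>\frac1{56\varepsilon^2}>7\quad\text{for all }t\ge0,\qquad\text{whereas}\qquad\min_{\mathcal P_C}f\le5. \tag{10}$$

*If the range of $w$ is enlarged to $[-1,1]$, the hypotheses still hold and the minimizer is not unique.*

*Proof:* Assumption 1 holds, and the closed loop is controllable and observable for every $K$ because $B_d=C=I_2$. On both boxes, $a>0$ and $ab>v^2$, so $A_K^\top+A_K\prec0$. Thus all gains in them are stabilizing and strictly passivating, with $P=I_2$.

In Lemma 2, we have $\tau=a+b$, $\delta=ab-v^2+w^2$, $\|N\|=\|K\|$, and $KN=-\delta I_2$. The right-hand side of (5) is $(1+\delta)(\|K\|^2+2\delta)$, and $\|K\|^2+2\delta=\tau^2+4w^2$. Therefore

$$f(K)=\frac12\Big(1+\frac1\delta\Big)\Big(\tau+\frac{4w^2}\tau\Big). \tag{11}$$

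Since $\tau\ge b\ge1$, we have $\delta\le\tau(a+w^2)$, and so

$$f(K)>\frac\tau{2\delta}\ge\frac1{2(a+w^2)}. \tag{12}$$

In the box (9), this gives $f>1/(6\varepsilon^2)$ where $w=0$, and $f>1/(56\varepsilon^2)$ where $w\le0$.

The initial gain is an interior point with $\delta=20\varepsilon^2<1$ and $\tau+4w^2/\tau\le2+34\varepsilon^2<3$. By (11),
$$f(K(0))<\frac3{20\varepsilon^2}<\frac1{6\varepsilon^2}.$$
The solution exists in the interior for all $t\ge0$ by Lemma 5 below, and its cost does not increase. Hence it never reaches $w=0$, which proves the first part of (10).

At $(a,b,v,w)=(\varepsilon^2,1,0,1)$, we have $\delta=\tau=1+\varepsilon^2$, so $f\le\tau+4/\tau\le5$. This proves the second part.

Finally, the enlarged box and the cost are invariant under $w\mapsto-w$. A minimizer exists by compactness, and it has $w\ne0$ by (12). Its mirror image is a second minimizer. ∎

As $\varepsilon\to0$, the ratio of the limiting cost to the optimal cost in (10) tends to infinity.

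## 4. Convergence Analysis

We first show that the flow is well posed, using a Lyapunov function that then also proves the corrected theorem. Afterwards, we determine when its additional hypothesis is automatic.

### 4.1 Well-Posedness of the Flow

Strictly passivating gains are stabilizing by Lyapunov's theorem. The next lemma is needed only for nonstrict passivity.

**Lemma 4.** *It holds that $\operatorname{int}(\mathcal P)\subseteq\mathcal K$.*

*Proof:* Suppose $K\in\operatorname{int}(\mathcal P)$ and $A_K^\top v=\lambda v$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. Put $W=\operatorname{Re}(vv^*)\succeq0$. Stabilizability gives $B_u^\top v\ne0$, and hence $B_u^\top W\ne0$. For small $\varepsilon>0$, the gain $K'=K-\varepsilon B_u^\top W$ lies in $\mathcal P$, and
$$S:=A_{K'}^\top W+WA_{K'}=2\operatorname{Re}(\lambda)W+2\varepsilon WB_uB_u^\top W$$
is positive semidefinite and nonzero. By (2), some $P\succ0$ satisfies $A_{K'}P^{-1}+P^{-1}A_{K'}^\top\preceq0$. This yields the contradiction
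$$0<\operatorname{tr}(P^{-1}S)=\operatorname{tr}\big(W(A_{K'}P^{-1}+P^{-1}A_{K'}^\top)\big)\le0.\qquad∎$$

For a reference gain $Z\in\operatorname{int}(\mathcal P_C)$, define on $\operatorname{int}(\mathcal P_C)$

$$V_Z(K)=\frac12\|K-Z\|^2+\frac12\sum_{i=1}^l\big(g_i(K)-g_i(Z)\log g_i(K)\big). \tag{13}$$

Since $g_i(Z)>0$, this function is bounded below and tends to infinity at the boundary of $\mathcal P_C$. Up to a constant, it is the Bregman distance associated with the metric (7).

**Lemma 5.** *Let $\mathcal P_C\subset\mathcal P^{(+)}$. Then (6) has a unique solution in $\operatorname{int}(\mathcal P_C)$ for all $t\ge0$. Along it, $f$ is nonincreasing and, for every $Z\in\operatorname{int}(\mathcal P_C)$,*

$$\frac{\mathrm d}{\mathrm dt}V_Z(K(t))=\alpha\big\langle\nabla f(K(t)),\,Z-K(t)\big\rangle. \tag{14}$$

*Proof:* By Lemma 4 and (7), the vector field is smooth on $\operatorname{int}(\mathcal P_C)$, and $f$ is nonincreasing along the maximal solution there. Since $g_i(K)-g_i(Z)=\langle\nabla g_i,K-Z\rangle$, we have
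$$\nabla V_Z(K)=K-Z+\sum_{i=1}^l\frac{g_i(K)-g_i(Z)}{2g_i(K)}\nabla g_i=H(K)(K-Z).$$
Together with $H(K)\dot K=-\alpha\nabla f(K)$, this gives (14).

The solution stays in the compact set $\{f\le f(K(0))\}\subset\mathcal K$, so the right-hand side of (14) is bounded. On bounded time intervals, $V_Z(K(t))$ is therefore bounded, and $K(t)$ stays in a compact subset of $\operatorname{int}(\mathcal P_C)$. Hence the solution exists for all $t\ge0$. ∎

### 4.2 Convergence to the Constrained Minimizer

**Theorem 6.** *Let Assumption 1 hold, let $\mathcal P_C\subset\mathcal P^{(+)}$, and let $f$ be quasiconvex on $\mathcal P_C$. Then the flow solves the problem on $\mathcal P_C$.*

*Proof:* By Lemmas 1(ii) and 4, $f$ attains a finite minimum over $\mathcal P_C$ at some $\hat K$.

*Uniqueness.* If there were a second minimizer, quasiconvexity would make $f$ constant on a segment. Being rational, $f$ would equal $f(\hat K)$ on all of $\ell\cap\mathcal K$, where $\ell$ is the line through the segment. Then $\ell\cap\mathcal K=\ell\cap\{f\le f(\hat K)\}$ would be a nonempty, open, and compact subset of a line, which is impossible.

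*Convergence.* By Lemma 5, $f(K(t))$ decreases to a limit $c$. Suppose that $c>f(\hat K)$. By continuity, $f<c$ on some closed ball in $\operatorname{int}(\mathcal P_C)$, with center $Z$ and radius $r>0$. For each $Z'$ in this ball, quasiconvexity gives $f\le f(K(t))$ on the segment from $K(t)$ to $Z'$. Hence $\langle\nabla f(K(t)),Z'-K(t)\rangle\le0$. Maximizing over $Z'$ and using (14), we obtain
$$\frac{\mathrm d}{\mathrm dt}V_Z(K(t))\le-\alpha r\,\|\nabla f(K(t))\|.$$

The trajectory lies in the compact set $\{c\le f\le f(K(0))\}$, on which $\nabla f$ has no zero by Lemma 1(iii). Thus $V_Z(K(t))\to-\infty$, although $V_Z$ is bounded below.

Consequently, $c=f(\hat K)$. Every accumulation point of the bounded trajectory is then a minimizer, so $K(t)\to\hat K$. ∎

The next proposition shows that no weaker hypothesis covers all polytopes in a given convex region.

**Proposition 7.** *Let $\mathcal P_C\subset\mathcal P^{(+)}$, and suppose that $f$ is not quasiconvex on $\mathcal P_C$. Then there are a box $\mathcal B\subset\operatorname{int}(\mathcal P_C)$ and a nonempty open set of initial gains for which the flow on $\mathcal B$ satisfies $\lim_{t\to\infty}f(K(t))>\min_{\mathcal B}f$.*

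*Proof:* By continuity, quasiconvexity already fails on a segment in $\operatorname{int}(\mathcal P_C)$, where $f$ is finite. Parametrize it affinely by $s\in[s_0,s_2]$, and let $\varphi(s)$ be the cost. There are $s_1\in(s_0,s_2)$ and $c$ with
$$\max\{\varphi(s_0),\varphi(s_2)\}<c<\varphi(s_1).$$
Replace $s_2$ by the first $s>s_1$ with $\varphi(s)=c$, so that $\varphi\ge c$ on $[s_1,s_2]$. Choose $c_-$ and $c_+$ with $\varphi(s_0)<c_-<c<c_+<\varphi(s_1)$.

Thicken the segment in the orthogonal directions to a box $\mathcal B\subset\operatorname{int}(\mathcal P_C)$. If $\mathcal B$ is thin enough, then $f>c_+$ on its slice $s=s_1$, and $f>c_-$ on its part $s\ge s_1$.

The interior points of $\mathcal B$ with $s>s_1$ and $f<c_+$ form an open set, which is nonempty because $\varphi(s_2)=c$. A trajectory starting in this set cannot reach the slice. Its cost therefore stays above $c_->\varphi(s_0)\ge\min_{\mathcal B}f$. ∎

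Together, the two results give an equivalence for $\mathcal P_C\subset\mathcal P^{(+)}$: the flow solves the problem on every polytope contained in $\mathcal P_C$ if and only if $f$ is quasiconvex on $\mathcal P_C$.

*Remark 1.* In (8), the unconstrained optimum $K^*=I_2$ is itself passivating, but the failure does not depend on this. Keep the system and take any weights $Q,R\succ0$. The gain $(a,b,v,w)=(0,1,0,w)$ is stabilizing for $w=\pm1$ and not for $w=0$. For small $a>0$, Lemma 1(ii) thus shows that $f$ is not quasiconvex on the segment $(a,1,0,w)$, $|w|\le1$. This segment lies in the open set $\mathcal P^+=\{K\mid K+K^\top\succ0\}$, so Proposition 7 applies to a thin box around it.

In particular, take
$$R=\operatorname{diag}(1,\tfrac19),\qquad X=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad Q=XR^{-1}X.$$
Then $X$ is the stabilizing Riccati solution and $K^*=R^{-1}X$. Since $\det(K^*+K^{*\top})=-28$ and (2) forces $P=I_2$, we have $K^*\notin\mathcal P$.

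### 4.3 Dimensions in Which the Claim Holds

The second case of the following lemma uses the classical argument that an oval of a cubic curve is convex.

**Lemma 8.** *If $n=1$ or $(n,m)=(2,1)$, then $f$ is quasiconvex on $\mathbb R^{m\times n}$.*

*Proof:* For $n=1$, equation (3) gives
$$\{f\le c\}=\{K\mid B_uK>A,\ \ Q+K^\top RK\le2c(B_uK-A)\},$$
which is convex for every $c$.

Let $(n,m)=(2,1)$. In Lemma 2, $\tau$, $N$, and $\delta=\det A-K\operatorname{adj}(A)B_u$ are affine in $K$. The adjugate is linear on $2\times2$ matrices, and
$$K\operatorname{adj}(B_uK)=K\big((KB_u)I_2-B_uK\big)=0.$$
Hence $KN=K\operatorname{adj}(A)$ is linear in $K$. The right-hand side of (5) is therefore a polynomial $\nu(K)$ of degree at most three.

Suppose that $\max\{f(K_0),f(K_2)\}<c<f(K_1)$ for some $K_1$ between $K_0$ and $K_2$. By Lemma 1(ii), $f$ takes the value $c$ at four distinct points of the line through these gains: between $K_0$ and $K_1$, between $K_1$ and $K_2$, and beyond each of $K_0$ and $K_2$. These points are zeros of $\nu-2c\tau\delta$, which has degree at most three. This polynomial thus vanishes on the whole line, and $f(K_0)=c$, a contradiction. ∎

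**Theorem 9.** *If $n=1$ or $(n,m)=(2,1)$, then under Assumption 1 the flow solves the problem on every polytope $\mathcal P_C\subset\mathcal P^{(+)}$. For every other pair $(n,m)$ of positive integers, the Claim fails for some system with $p=n$ and $D=0$ and some box in $\mathcal P^+$ with a common storage function.*

*Proof:* The first statement follows from Lemma 8 and Theorem 6. For the second, we use identity weights. We first find a segment in $\mathcal K$ on which $f$ is not quasiconvex, and then choose the port.

For $(n,m)=(2,2)$, take (8) and the segment $(\varepsilon^2,1,0,w)$, $|w|\le1$. Its endpoints have cost at most $5$, and its midpoint has cost above $1/(2\varepsilon^2)>5$.

For $(n,m)=(3,1)$, take the triple integrator $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$. By the Routh–Hurwitz criterion, $K=[k_1\ k_2\ k_3]$ is stabilizing exactly when $k_1>0$, $k_3>0$, and $k_2k_3>k_1$. On the segment
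$$K=\begin{bmatrix}1+2s-\eta&\ 1+s&\ 1+s\end{bmatrix},\qquad|s|\le\tfrac14,$$
we have $k_2k_3-k_1=s^2+\eta$, so it lies in $\mathcal K$ for $0<\eta<\frac12$. At $\eta=0$, its endpoints are stabilizing and its midpoint is not. By Lemma 1(ii), the midpoint costs more than both endpoints for small $\eta>0$.

Every remaining pair satisfies $n\ge n_0$ and $m\ge m_0$, where $(n_0,m_0)$ is $(2,2)$ or $(3,1)$. Replace $A$, $B_u$, and $K$ by $\operatorname{diag}(A,-I_{n-n_0})$, $\operatorname{diag}(B_u,B')$, and $\operatorname{diag}(K,0)$, with any, possibly empty, block $B'$ of size $(n-n_0)\times(m-m_0)$. The segment remains stabilizing, and its cost increases by the constant $(n-n_0)/2$.

In each case, $f$ attains its maximum over the segment at an inner point $\bar K$. Since $f$ is rational and nonconstant on the segment, it takes this value only finitely often there. Thus $f$ is not quasiconvex on any cube centered at $\bar K$.

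Choose $P\succ0$ with $A_{\bar K}^\top P+PA_{\bar K}\prec0$, and set $B_d=I_n$, $C=P$, and $D=0$. The closed loop is controllable and observable for every gain. A small cube centered at $\bar K$ lies in $\mathcal P^+$, with the common storage function $\frac12x^\top Px$. Proposition 7, applied to this cube, yields the required box. ∎

Both systems to which Gießler et al. (2026, Section 5) apply the flow have $(n,m)=(2,1)$. Theorem 9 therefore justifies the convergence reported in their simulations.

### 4.4 Convergence without Quasiconvexity

A weaker conclusion holds under the original hypotheses in every dimension. Its proof uses the squared slack variables underlying the construction of Jongen and Stein (2003). It also uses the theorem of Łojasiewicz (1984) in its standard Riemannian form: *on a real analytic Riemannian manifold, a trajectory of the negative gradient flow of a real analytic function converges if it stays in a compact set for all $t\ge0$.* None of the preceding results depends on this theorem.

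**Proposition 10.** *Let Assumption 1 hold, and let $\mathcal P_C\subset\mathcal P^{(+)}$ satisfy LICQ. Then every solution of (6) converges to a gain $\bar K\in\mathcal K\cap\mathcal P_C$ with*

$$\langle\nabla f(\bar K),Z-\bar K\rangle\ge0\qquad\text{for all }Z\in\mathcal P_C. \tag{15}$$

*Proof:* Let
$$\mathcal N=\{(K,s)\in\mathcal K\times\mathbb R^l\mid g_i(K)=s_i^2/2\text{ for all }i\}.$$
By LICQ, the constraint Jacobian $[J_g\ \ {-\operatorname{diag}(s)}]$ has full row rank on $\mathcal N$. Hence $\mathcal N$ is a real analytic submanifold, which we equip with the induced Euclidean metric.

Its part $s>0$ is the graph of $s=\sqrt{2g(K)}$ over $\operatorname{int}(\mathcal P_C)$. There, $\mathrm ds_i=\langle\nabla g_i,\mathrm dK\rangle/\sqrt{2g_i(K)}$, so the metric in the coordinate $K$ is $H(K)$. By (7), the curve $(K(t),\sqrt{2g(K(t))})$ is a negative gradient trajectory of $(K,s)\mapsto\alpha f(K)$ on $\mathcal N$. It stays in a compact subset of $\mathcal N$ by Lemmas 1(ii) and 5. Thus $K(t)$ converges to some $\bar K\in\mathcal K\cap\mathcal P_C$.

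If (15) failed, it would fail for some $Z\in\operatorname{int}(\mathcal P_C)$. The right-hand side of (14) would then have a negative limit, which is impossible because $V_Z$ is bounded below. ∎

## 5. Conclusion and Outlook

On a convex polytope of passivating gains, the projected gradient flow need not minimize the LQR cost. It does so when the cost is quasiconvex on the polytope, and the single identity (14) yields both invariance and convergence. The original theorem is valid for one state, and for two states with one input. In all other dimensions it has counterexamples, although its hypotheses still guarantee convergence to a stationary point. A tractable test for quasiconvexity of the cost on a given polytope would make Theorem 6 usable for larger systems, and we leave this question open.
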